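# Revenue Maximization without Discarding Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study truthful auctions in downward-closed single-parameter environments. Bidders who share a public attribute have i.i.d. valuations from an unknown distribution with a monotone hazard rate. When every attribute is shared by at least $\kappa\ge2$ bidders, Dhangwatnotai, Roughgarden, and Yan showed how to collect a $\frac14\cdot\frac{\kappa-1}{\kappa}$ fraction of the expected optimal welfare as revenue.

We determine the best possible fraction for every $\kappa$: it is $(1-1/\kappa)^\kappa$. This doubles the guarantee at $\kappa=2$, and it tends to $1/e$, the optimal constant when the distributions are known. It is attained by a deterministic auction that runs VCG on all bidders and gives each one a lazy reserve price equal to the average of the other bids with its attribute. The same bids then determine both a bidder's reserve price and the competition that it faces. Our main contribution is to show that this correlation costs nothing in the worst case.

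**Keywords:** Mechanism Design, Prior-Independent Auctions, Revenue Maximization

## 1. INTRODUCTION

**Learning Prices from Bids.** A seller who does not know the valuation distributions can estimate them from the bids. The Single Sample mechanism of Dhangwatnotai, Roughgarden, and Yan [4] removes one bidder of each attribute, runs VCG on the rest, and uses the removed bids as reserve prices. Their main theorem concerns downward-closed environments with monotone hazard rate (m.h.r.) distributions and at least $\kappa$ bidders of each attribute. It guarantees expected revenue of at least $\frac14\cdot\frac{\kappa-1}{\kappa}$ times the expected optimal welfare, and this is tight for their mechanism.

Removing the reserve bidders makes each reserve price independent of the VCG computation. It also forfeits their revenue, so better estimates come at the expense of a smaller market. For i.i.d. matroid environments, the removal can be avoided by an argument about the greedy algorithm [4, Remark 3.7, credited there to Hartline]. That argument does not apply in general environments, where a bidder's peers may be any mixture of substitutes and complements.

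**Our Results.** We analyze the *Peer Average* mechanism, which removes no one. In the setting above, its expected revenue is at least
$$c_\kappa=\left(1-\frac1\kappa\right)^{\kappa}$$
times the expected optimal welfare (Theorem 3.5). No truthful mechanism that is independent of the distributions guarantees a larger fraction, for any $\kappa$ (Proposition 4.1). The mechanism also retains a $1/e$ fraction of the optimal welfare (Theorem 3.4).

The closest result beyond [4] is due to Kleer, van Leeuwaarden, and Noordenbos [9, Theorem 3.1]. For a *single* m.h.r. buyer and $m$ independent samples, they prove that posting the sample mean earns a $c_{m+1}$ fraction of the buyer's expected value, and that no pricing rule guarantees more. The choice of the mean and the value of the constant come from their work, which settles the case of digital goods. What is new here is that the same constant holds under *every* downward-closed constraint, when the samples are the bids of competing participants.

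Keeping these participants is essential. Suppose a mechanism discards $m$ of $\kappa$ bidders and computes reserves from their bids alone, as the Single Sample and Many Samples mechanisms of [4] do. By [9], its guarantee is at most $(1-m/\kappa)c_{m+1}$, even for digital goods.

| $\kappa$ | 2 | 3 | 10 | 100 | large $\kappa$ |
|---|---|---|---|---|---|
| Single Sample [4] | .125 | .167 | .225 | .248 | $1/4-\Theta(1/\kappa)$ |
| Upper bound when discarding, best $m$ | .125 | .167 | .237 | .320 | $1/e-\Theta(1/\sqrt\kappa)$ |
| Peer Average (optimal) | .250 | .296 | .349 | .366 | $1/e-\Theta(1/\kappa)$ |

**The Main Ideas.** We use one property of the environment: a bidder's VCG threshold is a nonnegative function that is 1-Lipschitz in each other bid. We reveal the peers' bids from lowest to highest, so that the reserve price grows continuously. An exchange argument compares the chance that the growing reserve overtakes the bidder with the chance that the next peer is revealed. This controls the damage from reserves that are too high.

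Reserves that are too low require a second argument, because the bidder might win mainly when its peers bid little. In that case the threshold must rise with their bids. Since it cannot rise abruptly, it must often be a substantial price that the bidder actually pays. We quantify this by integration by parts. A potential function combines the two arguments with no loss in the worst case, which is digital goods with exponential valuations.

**Further Related Work.** Pricing each bidder from the other bids is standard in digital goods auctions [6]. Huang, Mansour, and Roughgarden [8] and Allouah, Bahamou, and Besbes [1] study pricing from samples for one buyer, with monopoly revenue as the benchmark. Hartline and Roughgarden [7] show that VCG earns a third of the original optimal revenue of a downward-closed m.h.r. environment after every bidder is given an interchangeable, mutually exclusive duplicate. We add no bidders and assume no symmetry of the feasible sets. Cole and Rao [3] and Feng and Jin [5] extend guarantees of this kind to broader classes of distributions. The growing reserve in our analysis is the normalized "total time on test" of reliability theory (see [2] for background).

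## 2. PRELIMINARIES

**Environments.** We use the model of [4]. There is a finite set of bidders and a downward-closed collection of *feasible* sets of winners. We may ignore bidders who belong to no feasible set. Each bidder has a public attribute and a private valuation $v_i\ge0$. Valuations are independent, and bidders with the same attribute have the same distribution. The *peers* of a bidder are the other bidders with its attribute. An environment is *m.h.r.* if each distribution $F$ has a density $f$ whose hazard rate $h=f/(1-F)$ is nondecreasing on $\{x\ge0:F(x)<1\}$.

**Truthful Mechanisms.** The VCG mechanism selects a feasible set of maximum welfare (total valuation), breaking ties in a fixed way. Bidder $i$ is selected if $v_i>t_i$ and is not selected if $v_i<t_i$, where
$$t_i=\max_{T\not\ni i}\sum_{j\in T}v_j-\max_{T\ni i}\sum_{j\in T\setminus\{i\}}v_j$$
and $T$ ranges over feasible sets. Call a function *admissible* if it is nonnegative and 1-Lipschitz in each coordinate.

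**Lemma 2.1** *The threshold $t_i$ is an admissible function of $\mathbf v_{-i}$.*

PROOF. Nonnegativity follows from downward closure. Raising one valuation by $\delta$ raises each of the two maxima by an amount in $[0,\delta]$. □

**M.H.R. Distributions.** Write
$$S=1-F,\qquad U(x)=\int_x^\infty S(y)\,dy,\qquad V(x)=xS(x)+U(x).$$
A posted price $x$ yields expected revenue $xS(x)$, buyer utility $U(x)$, and welfare $V(x)$.

Call an m.h.r. distribution *smooth* if $h$ is continuously differentiable on $[0,\infty)$ and lies between two positive constants. For such a distribution, define the mean residual value $M=U/S$ and put $\eta=1-hM$. The function $M$ also lies between two positive constants. For an exponential distribution, $M$ is constant and $\eta=0$.

**Lemma 2.2** *Let $F$ be smooth and m.h.r., and let $0\le a\le b$ and $\tau\ge0$. Then:*

*(a) $0\le\eta\le1$ and $M'=-\eta$, so $M$ is nonincreasing;*

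*(b) $f(a)S(b+\tau)\le f(b)S(a+\tau)$;*

*(c) $\displaystyle \frac{M(b)}{M(a)}\,\eta(a)\ge\Big(1-\frac{b-a}{M(a)}\Big)\eta(b)$.*

PROOF. We have $U(x)=\int_x^\infty f/h\le S(x)/h(x)$, and differentiation gives $M'=hM-1$. This proves (a). Part (b) follows from $h(a)\le h(b)$ and $S(b+\tau)/S(b)\le S(a+\tau)/S(a)$.

For (c), the function $S\eta=S-hU$ has derivative $-h'U\le0$. The left-hand side is therefore at least $\eta(b)U(b)/U(a)$. Finally, $U(b)\ge U(a)-(b-a)S(a)$. □

We write $x^+=\max\{x,0\}$ and $x\vee y=\max\{x,y\}$. We use the standard facts that $c_k$ increases to $1/e$ and that $(1-1/k)^{k-1}>1/e$.

## 3. REVENUE GUARANTEES WITHOUT DISCARDING

Section 3.1 defines the mechanism and reduces its analysis to one bidder. Section 3.2 develops the exchange argument and applies it to welfare. Section 3.3 proves the revenue guarantee, and Section 3.4 treats computation.

### 3.1 The Peer Average Mechanism

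**Definition 3.1 (Peer Average)** In an environment where every bidder has a peer:

(1) Run VCG on all bidders.

(2) For each bidder $i$, let $r_i$ be the average bid of its peers.

(3) Serve each VCG winner $i$ with $v_i\ge r_i$, and charge it $t_i\vee r_i$.

The outcome is feasible by downward closure. The mechanism is truthful because bidder $i$ faces the price $t_i\vee r_i$, which does not depend on its own bid.

As in [4], we analyze one bidder at a time. Fix a bidder with $m\ge1$ peers and distribution $F$, and condition on the valuations of all bidders with other attributes. Let $\mathbf s=(s_1,\dots,s_m)$ be the peers' valuations, which we call *samples*. By Lemma 2.1, the bidder's threshold is an admissible function $t=t(\mathbf s)$. Set
$$k=m+1,\qquad q=\frac mk,\qquad c=q^k=c_k,$$
$$r=\frac1m\sum_j s_j,\qquad p=t\vee r,\qquad u=p-r.$$
The bidder contributes $\mathbf E[V(t)]$ to the expected optimal welfare. In our mechanism it contributes $\mathbf E[V(p)]$ to welfare and $\mathbf E[pS(p)]$ to revenue.

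To prove inequalities among these three quantities, we may assume that $F$ is smooth. Indeed, extend $h$ by $0$ on the negative axis and by $\infty$ above the support. Let $h_n(x)$ be $1/n$ plus the average of $\min\{h,n\}$ over $[x-1/n,x]$ with respect to a smooth kernel. These are hazard rates of smooth m.h.r. distributions. Their densities converge to $f$ almost everywhere on its support, and hence in $L^1$, and their tails have a common exponential bound for large $n$. Each of the three quantities is the expectation of a fixed function of $(v,\mathbf s)$ with values in $[0,v]$, where $v$ is the bidder's valuation. All three therefore converge.

For the rest of Section 3, $F$ is smooth. We ignore the null event that two samples coincide.

### 3.2 Warm-Up: A Welfare Guarantee

Sweep a *level* $b$ upward from $0$ until it passes the largest sample, and define
$$\ell=|\{j:s_j\ge b\}|,\qquad a=\frac1m\sum_j\min\{s_j,b\}.$$
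The quantity $a$ grows from $0$ to $r$. It satisfies $da=(\ell/m)\,db$ and $(\ell/m)b\le a\le b$. For a quantity $X$ that depends on the level, write
$$\langle X\rangle=\frac1m\sum_jX(s_j),\qquad \int X\,da=\frac1m\sum_j\int_0^{s_j}X(b)\,db.$$
Here $X(s_j)$ is the value just before the sweep passes $s_j$, so that $\ell$ still counts $j$.

Call $X$ *predictable* if $X(b)$ is unchanged when any sample varies within $[b,\infty)$. Both $\ell$ and $a$ are predictable. The threshold $t$ generally is not: it depends on all of $\mathbf s$ and stays fixed during the sweep.

**Lemma 3.2 (Exchange)** *For every predictable $X\ge0$,*
$$\mathbf E\big\langle X\,S(t\vee a)\big\rangle\ \ge\ \mathbf E\int X f(a)\,\mathbf 1\{t\le a\}\,da .$$

PROOF. We compare the $j$th terms of the two sides, conditioned on $\mathbf s_{-j}$. Let $X_b$ and $a_b$ be the values of $X$ and $a$ at level $b$ when $s_j\ge b$. Put $\tau_b=(t(b,\mathbf s_{-j})-a_b)^+$. Omitting the factor $1/m$, the term on the left is
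$$\int_0^\infty X_b\,S(a_b+\tau_b)f(b)\,db.$$
By admissibility, $s_j\ge b$ and $t(\mathbf s)\le a_b$ together imply $s_j\ge b+\tau_b$. The term on the right is therefore at most
$$\int_0^\infty X_b\,f(a_b)S(b+\tau_b)\,db.$$
Now apply Lemma 2.2(b). □

Adding up the changes of a potential along the sweep gives the form in which we use the lemma.

**Corollary 3.3** *Let $X\ge0$ be predictable. Suppose that a potential $\Psi$ increases by at least $X\,S(t\vee a)/m$ at each sample, and that between samples it is absolutely continuous with*
$$\frac{d\Psi}{da}\ge G-Xf(a)\mathbf 1\{t\le a\}.$$
*If all the terms are integrable, then $\mathbf E[\Psi_{\rm end}]\ge\mathbf E[\Psi_{\rm start}]+\mathbf E\int G\,da$.*

Integrability is immediate in our applications, because $h$ and $M$ are bounded and $F$ has an exponentially bounded tail.

**Theorem 3.4 (Welfare)** *In every downward-closed m.h.r. environment where each bidder has a peer, the expected welfare of Peer Average is at least $1/e$ times the expected optimal welfare.*

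PROOF. Take $\Psi=q^\ell V(t\vee a)$ and $X=q^\ell a$. Since $q^{\ell-1}-q^\ell=q^\ell/m$, the jump at a sample is $q^\ell V(t\vee a)/m\ge XS(t\vee a)/m$. Since $V'(x)=-xf(x)$, the derivative condition holds with $G=0$. Thus $\mathbf E[V(p)]\ge q^m\mathbf E[V(t)]\ge \mathbf E[V(t)]/e$. Remove the conditioning and sum over bidders. □

### 3.3 Revenue in General Downward-Closed Environments

**Statement of Main Result.**

**Theorem 3.5 (Optimal Revenue Guarantee)** *In every downward-closed m.h.r. environment where each present attribute is shared by at least $\kappa\ge2$ bidders, the expected revenue of Peer Average is at least $(1-1/\kappa)^\kappa$ times the expected optimal welfare.*

The same fraction of the optimal expected revenue follows, although we claim optimality only for the welfare benchmark. The theorem rests on the following single-bidder inequality.

**Lemma 3.6 (Correlated Thresholds)** *For every m.h.r. distribution, every $m\ge1$, and every admissible $t$,*
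$$\mathbf E[pS(p)]\ \ge\ c\,\mathbf E[V(t)].$$

The case $t\equiv0$ is the guarantee of [9]. The case of $m=1$ and constant $t$ is [4, Lemma 3.14]. Some restriction on $t$ is necessary: the inequality fails for a threshold that is zero when $r$ is tiny and enormous otherwise.

**The Weights.** The proof trades revenue for utility, purely as a matter of accounting. During the sweep we give up a fraction $\rho$ of each increment of the reserve price. In return, at each sample we claim a fraction $\beta/k$ of the bidder's utility $U(p)$. We first show that the resulting quantity has expectation at least $c\,\mathbf E[V(t)]$. We then show that the revenue given up, together with the extra revenue due to the threshold, pays for the utility claimed.

At each level with $\ell\ge1$, define the predictable quantities
$$\theta=\frac a{M(a)},\qquad \nu=\frac{M(b)}{M(a)},\qquad \zeta=q^{k-\ell},$$
$$\alpha=\big(1-\zeta(1+\theta)\big)^+,\qquad \omega=\big(1-c(1+\theta)\big)^+,\qquad \lambda=\min\{\omega,\,1-\zeta\},$$
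$$\beta=\alpha+(\lambda-\alpha)(1-\nu),\qquad \rho=\alpha+(\lambda-\alpha)\eta(b),\qquad g=q^\ell(1-\lambda)-c .$$
For an exponential distribution, $\beta=\rho=\alpha$. The other terms correct for an increasing hazard rate.

Along the sweep, $\theta$ increases from $0$, while $\zeta$ and $\omega$ are nonincreasing. We have $0<\nu\le1$, $c\le\zeta\le q$, and $q^\ell\zeta=c$. Consequently
$$0\le\alpha\le\lambda\le1-\zeta,\qquad \beta,\rho\in[\alpha,\lambda],\qquad g\ge0. \tag{1}$$

We also keep two predictable accounts. The first, $A$, is the part of the reserve retained so far: it starts at $0$ and satisfies $dA=(1-\rho)\,da$. The second is
$$z=1-\frac\ell k-\frac1k\sum_{j:\,s_j<b}\beta(s_j).$$
The weight $\alpha$ is chosen to make the next lemma true, so that Corollary 3.3 can be applied.

**Lemma 3.7** *At every level with $\ell\ge1$, we have $z\ge\lambda$ and*
$$K:=A-(z-\beta)M(a)\ \ge\ 0.$$

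PROOF. Initially $z=1/k=1-\zeta$. At a sample, $z$ rises by $(1-\beta)/k$ and $\zeta$ falls by $\zeta/k$. Since $1-\beta\ge\zeta$, we always have $z\ge1-\zeta\ge\lambda$.

Next consider
$$J=1-z-\zeta+\frac{A-\zeta a}{M(a)},$$
which starts at $0$. Because $1-\rho\ge\zeta$ and $\zeta$ is nonincreasing, $A-\zeta a$ is nonnegative and nondecreasing. As $M(a)$ is nonincreasing, $J$ does not decrease between samples. At a sample it changes by $(\zeta(1+\theta)-1+\beta)/k$, which is nonnegative because $\beta\ge\alpha$. Hence $J\ge0$, which gives
$$\frac A{M(a)}\ge z-1+\zeta(1+\theta)\ge z-\alpha\ge z-\beta.\qquad□$$

**A Guarantee after the Trade.**

**Lemma 3.8**
$$\mathbf E\Big[S(p)\Big(r-\int\rho\,da+cu\Big)+qU(p)\langle\beta\rangle\Big]\ \ge\ c\,\mathbf E[V(t)]+\mathbf E\Big[\mathbf 1\{t>r\}S(p)\int g\,da\Big].$$

PROOF. Write $y=t\vee a$ and define
$$\Psi=q^\ell\big[A\,S(y)+(1-z)U(y)\big]+c\,(y-a)S(y).$$
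At the start, $\Psi=q^{m+1}U(t)+ctS(t)=cV(t)$. At the end, $\ell=0$, $a=r$, and $1-z=q\langle\beta\rangle$, so $\Psi$ is the expression inside the expectation on the left. We apply Corollary 3.3 with
$$X=q^\ell K,\qquad G=g\,S(t)\mathbf 1\{a<t\}.$$
This suffices, because $\int G\,da\ge\mathbf 1\{t>r\}S(p)\int g\,da$.

*At a sample,* $\ell$ falls by one and $z$ rises by $(1-\beta)/k$. Using $q^{\ell-1}/k=q^\ell/m$, the jump of $\Psi$ is
$$\frac{q^\ell}{m}\,S(y)\big[A-(z-\beta)M(y)\big]\ \ge\ \frac{X\,S(y)}m .$$
The inequality holds because $z\ge\lambda\ge\beta$ and $M(y)\le M(a)$.

*Between samples, when $a<t$,* we have
$$\frac{d\Psi}{da}=\big(q^\ell(1-\rho)-c\big)S(t)\ge gS(t).$$

*Between samples, when $a>t$,* we have
$$\frac{d\Psi}{da}=q^\ell S(a)\big[z-\rho-h(a)A\big]=-Xf(a)+q^\ell S(a)\big[z\eta(a)-\rho+h(a)M(a)\beta\big].$$
It remains to show that the last bracket is nonnegative. Since $h(a)\le h(b)$,
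$$h(a)M(a)(1-\nu)\ge h(a)M(a)-h(b)M(b)=\eta(b)-\eta(a).$$
Therefore
$$h(a)M(a)\beta\ge\alpha(1-\eta(a))+(\lambda-\alpha)(\eta(b)-\eta(a))=\rho-\lambda\eta(a).$$
The bracket is thus at least $(z-\lambda)\eta(a)$, which is nonnegative by Lemma 3.7. □

**Paying for the Trade.** Split $\beta=\lambda(1-\nu)+\alpha\nu$. The first part can be bounded for each realization of the samples.

**Lemma 3.9** $\displaystyle\quad\big\langle\lambda(1-\nu)\big\rangle\le\int\frac{\lambda\,\eta(b)}{M(a)}\,da.$

PROOF. Let $\varepsilon=\ell/m$ and $L=\varepsilon\omega(1-\nu)$. Then $L$ is zero at both ends of the sweep. At a sample it falls by $\omega(1-\nu)/m\ge\lambda(1-\nu)/m$. Between samples, $\omega$ is nonincreasing and $M'=-\eta$, so
$$\frac{dL}{da}\le\frac{\omega\,\big(\eta(b)-\varepsilon\nu\eta(a)\big)}{M(a)}.$$
It suffices to bound this by $\lambda\eta(b)/M(a)$. By Lemma 2.2(c), that bound follows from
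$$\omega-\lambda\le\varepsilon\omega\Big(1-\frac{b-a}{M(a)}\Big)\qquad\text{whenever }\omega>\lambda. \tag{2}$$

Suppose that $\omega>\lambda$. Then $\lambda=1-\zeta$ and $\omega=1-c(1+\theta)$. Put $d=e-2$ and $w=\theta/\varepsilon$. We have $q^{-\ell}\le e^\varepsilon\le1+\varepsilon+d\varepsilon^2$, as well as $1/c\ge e$ and $b\le a/\varepsilon$. These give, respectively,
$$\omega-\lambda=c(q^{-\ell}-1-\theta)\le c\varepsilon(1+d\varepsilon-w),$$
$$\omega\ge c(1+d-\varepsilon w),\qquad \frac{b-a}{M(a)}\le(1-\varepsilon)w .$$
The first inequality implies $w<1+d\varepsilon$, so $1+d-\varepsilon w$ and $1-(1-\varepsilon)w$ are both positive. Thus (2) holds provided that
$$(1+d-\varepsilon w)\big(1-(1-\varepsilon)w\big)-(1+d\varepsilon-w)=(1-\varepsilon)\big(d(1-w)+\varepsilon w^2\big)$$
is nonnegative. This is clear for $w\le1$. For $1<w<1+d\varepsilon$, the last factor is at least $\varepsilon(1-d^2)>0$. □

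The second part of $\beta$ is where we use the fact that the threshold cannot rise quickly.

**Lemma 3.10**
$$\mathbf E\Big[qU(p)\Big(\langle\alpha\nu\rangle+\int\frac{\alpha\,\eta(b)}{M(a)}\,da\Big)\Big]\le\mathbf E\Big[S(p)\Big(\int\alpha\,da+\mathbf 1\{t>r\}\int g\,da+(1-c)u\Big)\Big].$$

PROOF. At each level put
$$\gamma=(\alpha-g)^+,\qquad x=\frac u{M(a)},\qquad \sigma=\frac{M(p)}{M(a)},\qquad \phi=\nu(\alpha+\gamma x)U(p).$$
Note that $0\le\gamma\le\alpha$, $\alpha-\gamma\le g$, and $0<\sigma\le1$.

Fix a level $b$ and let one sample $s_j$ vary in $[b,\infty)$. The predictable quantities stay constant, and $\phi$ is a bounded Lipschitz function of $s_j$. Since $\partial_ju=\partial_jp-1/m$, almost everywhere
$$-\partial_j\phi=\nu S(p)\Big[(\alpha+\gamma x-\gamma\sigma)\,\partial_jp+\frac{\gamma\sigma}m\Big].$$
The coefficient of $\partial_jp$ is nonnegative. Where $t>r$, admissibility gives $\partial_jp\le1$. Where $t\le r$, the function $u$ attains its minimum $0$, so $\partial_jp=1/m$ wherever the derivative exists. Hence $-\partial_j\phi\le D$ almost everywhere, where
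$$D=\begin{cases}S(p)\,\alpha/m&\text{if }t\le r,\\[2pt] S(p)\big[\alpha+\gamma x-\gamma\sigma(1-1/m)\big]&\text{if }t>r.\end{cases}$$
The bound $D$ is nonnegative and does not depend on $j$.

Integration by parts, together with $h(b)\le h(s_j)$, yields
$$f(b)\,\phi\big|_{s_j=b}=\int_b^\infty\Big(h(b)\phi-\frac{h(b)}{h(s_j)}\partial_j\phi\Big)f(s_j)\,ds_j\le\int_b^\infty\big(h(b)\phi+D\big)f(s_j)\,ds_j .$$
Integrate over $b$, take the expectation over $\mathbf s_{-j}$, and average over $j$. Since $\phi\ge\alpha\nu U(p)$, we obtain
$$\mathbf E\big[U(p)\langle\alpha\nu\rangle\big]\le\mathbf E\int\big(h(b)\phi+D\big)\,da .$$
We also have $h(b)\phi=S(p)(1-\eta(b))\,\sigma(\alpha+\gamma x)$, and so
$$h(b)\phi+U(p)\frac{\alpha\eta(b)}{M(a)}\le S(p)(\sigma\alpha+\gamma x).$$
The left-hand side of the lemma is therefore at most
$$\mathbf E\int q\big[S(p)(\sigma\alpha+\gamma x)+D\big]\,da. \tag{3}$$

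If $t\le r$, then $x=0$, and the integrand of (3) is at most $S(p)\,q\alpha(1+1/m)=S(p)\alpha$. If $t>r$, the integrand is nondecreasing in $\sigma$. Setting $\sigma=1$ bounds it by
$$S(p)\Big[\alpha+\frac{m-1}k(\alpha-\gamma)+2q\gamma x\Big]\le S(p)\big[\alpha+g+2q\gamma x\big].$$
As $x=u/M(a)$, the lemma follows once we show that
$$2q\int\frac{\gamma}{M(a)}\,da\le1-c. \tag{4}$$

Suppose that $\gamma>0$. Then $\alpha$ and $\omega$ are positive, so $1-\lambda\ge c(1+\theta)$. Using $q^\ell=c/\zeta$ and the AM–GM inequality,
$$\gamma=\alpha-g\le1+c-(1+\theta)\Big(\zeta+\frac{c^2}\zeta\Big)\le1-c-2c\theta .$$
Moreover $d\theta\ge da/M(a)$, because $M$ is nonincreasing. The left-hand side of (4) is thus at most
$$2q\int_0^\infty(1-c-2c\theta)^+d\theta=\frac{(1-c)^2}{2q^m}.$$
This is at most $1-c$ exactly when $q^m(2+q)\ge1$. The quantity $q^m(2+q)$ equals $5/4$ for $m=1$ and $32/27$ for $m=2$, and it exceeds $2.75/e>1$ for $m\ge3$. □

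**Proof of Main Result (Theorem 3.5).** Lemma 3.9, the bound $qU(p)/M(a)\le S(p)$, and the identity $\rho-\alpha=(\lambda-\alpha)\eta(b)$ give
$$qU(p)\langle\beta\rangle\le qU(p)\Big(\langle\alpha\nu\rangle+\int\frac{\alpha\eta(b)}{M(a)}\,da\Big)+S(p)\int(\rho-\alpha)\,da .$$
Taking expectations and applying Lemma 3.10,
$$\mathbf E\big[qU(p)\langle\beta\rangle\big]\le\mathbf E\Big[S(p)\Big(\int\rho\,da+\mathbf 1\{t>r\}\int g\,da+(1-c)u\Big)\Big].$$
Substitute this into Lemma 3.8. The integrals of $\rho$ and of $g$ cancel, leaving
$$\mathbf E[S(p)(r+u)]\ge c\,\mathbf E[V(t)].$$
Since $r+u=p$, this proves Lemma 3.6.

Every bidder has $k\ge\kappa$ and hence $c_k\ge c_\kappa$. Removing the conditioning on bidders with other attributes and summing over all bidders proves the theorem. □

### 3.4 Computationally Efficient Variants

The only computation beyond VCG is averaging. When exact welfare maximization is intractable, step (1) can use a *maximal-in-range* algorithm, which optimizes exactly over a fixed subcollection of the feasible sets. Applying Theorem 3.5 to the downward closure of that subcollection shows that a $1/C$ approximation of welfare yields revenue of at least $c_\kappa/C$ times the expected optimal welfare. Unlike the analysis in [4], ours does not cover arbitrary monotone approximation algorithms, whose thresholds need not be admissible.

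## 4. OPTIMALITY OF THE GUARANTEE

The constant in Theorem 3.5 cannot be improved even for digital goods, where every set of bidders is feasible. For posted prices, this is the upper bound of [9], which also uses exponential distributions of unknown scale. For completeness we give a short proof for arbitrary mechanisms.

**Proposition 4.1** *Fix $\kappa\ge2$ and $\delta>0$. Consider any truthful, individually rational, possibly randomized digital goods auction for $\kappa$ bidders that does not depend on their distribution. For some i.i.d. exponential valuations, its expected revenue is at most $c_\kappa+\delta$ times the expected optimal welfare.*

PROOF. Let $x_i(\mathbf v)\in[0,1]$ be the probability that bidder $i$ wins. If the valuations have rate $\xi$, the expected optimal welfare is $\kappa/\xi$. By Myerson's payment identity [10] and individual rationality, bidder $i$'s expected payment is at most $\mathbf E[(v_i-1/\xi)x_i(\mathbf v)]$. The ratio of revenue to welfare is therefore at most
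$$\frac1\kappa\sum_i\mathbf E\big[(\xi v_i-1)\,x_i(\mathbf v)\big]. \tag{5}$$

Draw $\xi$ from the density proportional to $\xi^{\delta-1}e^{-\xi}$, and write $T=\sum_iv_i$. The posterior of $\xi$ is a gamma distribution, with $\mathbf E[\xi\mid\mathbf v]=(\kappa+\delta)/(1+T)$. Hence the average of (5) over $\xi$ is at most
$$\mathbf E\Big[\Big(\frac{(\kappa+\delta)v_1}{T}-1\Big)^+\Big]\le\delta+\mathbf E\Big[\Big(\frac{\kappa v_1}T-1\Big)^+\Big].$$
For every rate, $\Pr[v_1/T>y]=(1-y)^{\kappa-1}$ on $[0,1]$. The last expectation thus equals $\kappa\int_{1/\kappa}^1(1-y)^{\kappa-1}dy=c_\kappa$. Some rate $\xi$ makes (5) at most its average. □
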